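# How Much Coupling Gain Can a Change of Coordinates Save in a Distributed Nonlinear Observer? Lyapunov Exponents and Knots

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed observer for a nonlinear leader depends on the coordinates in which the followers compare their estimates. We ask how small the coupling gain for global convergence becomes when these coordinates are optimized. The leader evolves in a compact set, the observer has the same order as the leader, and the gain matrix is the identity. Suppose that the leader has a proper Lyapunov function that is strict outside finitely many equilibria and, in the plane, finitely many hyperbolic cycles. Then the infimum is the local threshold given by the largest Lyapunov exponent.

In dimension three there is a second, topological constraint. Let the leader have a closed orbit of period $T$ that is not an iterated torus knot. Then no coordinates make the observer quadratically stable unless the gain times the least eigenvalue of the pinned Laplacian exceeds $(\log 2)/T$. The iterated torus knots are exactly the exceptions. If a closed orbit winds inside a knotted shell of equilibria, then in every coordinate system convergence itself fails on some digraph above this strength. Both effects can occur when all Lyapunov exponents vanish.

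## I. Introduction

A distributed observer gives every follower an estimate of the leader's state, although only some followers hear the leader [1]. Each follower runs a copy of the leader and corrects it by the differences between its own estimate and those of its neighbors. For nonlinear leaders, Liu and Huang [2] proved convergence under a sign condition on the nonlinearity. Xu, Wang, Wang, Wang and Brahmia [3] proposed to transform the leader into observable canonical form first, and to take the differences in the new variables. Their analysis uses a quadratic Lyapunov function. For the Van der Pol oscillator, their change of coordinates turns a regional design into a global one.

The canonical form is only one choice among all diffeomorphisms. This suggests a question that we have not found in the literature: *what is the least coupling gain that any choice of coordinates can achieve?*

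Existing gain conditions are of two kinds. The first compares the gain with a Lyapunov exponent [4], [5]. Such conditions are sharp and independent of coordinates, but local. The second compares it with a one-sided Lipschitz constant [6]–[8]. Such conditions are global, but are stated in given coordinates, up to a constant weight or a choice of norm. Our question is whether nonlinear coordinates close the gap.

Several results suggest that they might. A globally stable equilibrium can be brought to exponentially stable or linear form [9], [10]. Morse–Smale flows on surfaces can be slowed down by conjugacy [11]. Riemannian metrics can be adapted to Lyapunov exponents with arbitrary accuracy [12]. A coordinate system, however, gives a flat metric, and the coupling acts along its straight lines. A negative answer must therefore rest on a property of straight chords that holds in every coordinate system. Knots have such properties.

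The contributions are as follows.

- The gap closes for gradient-like leaders with finitely many equilibria in every dimension, and for uniformly ultimately bounded planar Morse–Smale leaders (Theorem 1). For the Van der Pol leader, this halves the threshold for quadratic stability of the canonical form.
- In $\mathbb R^3$, a closed orbit of period $T$ forces a threshold of at least $(\log2)/T$ for quadratic stability, unless it is an iterated torus knot. For an iterated torus knot, the orbit alone forces no positive threshold (Theorem 2). Hence the gap persists on an open set of leaders in $\mathbb R^3$. It also occurs in every higher dimension.
- For an orbit winding inside a knotted shell of equilibria, the observer has a spurious equilibrium on a suitable fixed, unweighted digraph. The resulting lower bound grows with the bridge number (Theorem 3).

Theorem 2 is an analogue of Yorke's inequality $LT\ge2\pi$ for closed orbits of $L$-Lipschitz fields [13]. That inequality and the rotation bounds of [14] need a two-sided Lipschitz constant, since a rigid rotation has one-sided constant zero at any speed.

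Our proof uses Kuperberg's essential secants [15]. It also uses an observation of Denne and Sullivan [16]: a secant made of two essential ones is at least twice as long as the shortest. The new step is to move a secant with the flow, relative to a companion torus, and to show that it must split unless the companion is a cable.

Section II formulates the problem and Section III states the results. Sections IV–VI contain the proofs. Section VII gives examples and Section VIII concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

Vector fields and diffeomorphisms are $C^\infty$, and $\|\cdot\|$ is the Euclidean norm. The largest and smallest real parts of the eigenvalues of $A$ are $\bar\sigma(A)$ and $\underline\sigma(A)$. We write $L_p$ for the Lie derivative, $\operatorname{Sym}A=(A+A^T)/2$, and
$$\mu(f)=\sup_{x\in\mathbb R^n}\bar\sigma(\operatorname{Sym}Df(x)).$$
Thus $(x-y)^T(f(x)-f(y))\le\mu(f)\|x-y\|^2$.

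Let $S$ be a point or a smooth closed curve. A *logarithmic cutoff* at $S$ is a smooth function $\beta$ with values in $[0,1]$, equal to $1$ near $S$, for which $\|\nabla\beta\|\operatorname{dist}(\cdot,S)$ is below a prescribed positive bound. A slowly varying function of $\log\operatorname{dist}(\cdot,S)$ gives one with support in any neighborhood of $S$.

### B. Graph theory

There are $N$ followers, with adjacency coefficients $a_{ij}\ge0$, Laplacian $\mathcal L$, and pinning matrix $B=\operatorname{diag}\{b_i\}\ge0$. Every network is assumed to contain a directed path from the leader to each follower. Put $H=\mathcal L+B$. We use three standard facts about M-matrices [17].

- The number $\underline\sigma(H)$ is a positive eigenvalue of $H$.
- If $\mu<c\,\underline\sigma(H)$ and $c>0$, there is a diagonal $D>0$ with $\operatorname{Sym}(D(cH-\mu I))>0$.
- If $v>0$ and $Hv\ge\lambda v$ entrywise, then $\underline\sigma(H)\ge\lambda$.

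### C. Knots

A solid torus $V\subset\mathbb R^3$ is a smoothly embedded copy of $D^2\times\mathbb R/\mathbb Z$. Let $\vartheta:V\to\mathbb R/\mathbb Z$ be the projection. The *winding number* of a loop in $V$ is the degree of $\vartheta$ on it.

A *cable* of the core of $V$ is a knot on $\partial V$ with winding number at least two. We allow a trivial core, so torus knots count as cables. An *iterated torus knot* is obtained from the unknot by finitely many cablings, possibly none.

We use two published results.

**(K1)** [18] If a knot has winding number $k\ne0$ in a solid torus whose core is nontrivial and has bridge number $b$, then its own bridge number is at least $|k|b$.

**(K2)** [19, Corollary 2] Let $G$ be the group of a nontrivial knot that is neither composite nor a cable, and let $\Pi$ be its peripheral subgroup. Then $\Pi\cap a\Pi a^{-1}=\{1\}$ for every $a\in G\setminus\Pi$.

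### D. Problem formulation

The leader is
$$\dot w=p(w),\qquad w(0)\in\Omega,$$
where $p$ is a vector field on $\mathbb R^n$ with flow $\phi_t$, and $\Omega$ is compact and forward invariant.

A *model* of the leader is a diffeomorphism $\Theta$ of $\mathbb R^n$ together with a vector field $f$ on $\mathbb R^n$ such that $f\circ\Theta=D\Theta\,p$ on $\Omega$. The designer may choose $f$ freely outside $\Theta(\Omega)$. With $\eta_0=\Theta(w)$, the observer is
$$\dot{\hat\eta}_i=f(\hat\eta_i)+c\Big(\sum_{j=1}^Na_{ij}(\hat\eta_j-\hat\eta_i)+b_i(\eta_0-\hat\eta_i)\Big),\qquad c>0. \tag{1}$$
This is the architecture of [3], with gain matrix $F=I$ and arbitrary coordinates. Put $e_i=\hat\eta_i-\eta_0$ and $e=\operatorname{col}\{e_1,\dots,e_N\}$.

The observer is *globally exponentially stable* if $\|e(t)\|\le C\exp(-\alpha t)\|e(0)\|$ for all $w(0)\in\Omega$ and all $e(0)$, with fixed $C,\alpha>0$. It is *quadratically stable* if there are a constant matrix $P>0$ and $\alpha>0$ such that
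$$\tfrac{d}{dt}\,e^TPe\le-\alpha\|e\|^2 \tag{2}$$
along (1) and $\dot\eta_0=f(\eta_0)$, for all $\eta_0\in\mathbb R^n$ and all $e$.

We compare three thresholds:
$$r_{\rm loc}=\max\Big\{0,\ \lim_{t\to\infty}\frac1t\log\max_{w\in\Omega}\|D\phi_t(w)\|\Big\},\qquad r_{\rm quad}=\inf_{(\Theta,f)}\max\{0,\mu(f)\},$$
and $r_{\rm glob}$. The last is the infimum of those $r\ge0$ for which a single model is globally exponentially stable for every network and gain with $c\,\underline\sigma(H)>r$.

## III. Motivation and Main Results

### A. Existing results and motivation

The following lemma explains the thresholds. Its ingredients are standard [4]–[7].

**Lemma 1.**

1. On any given network, some model is quadratically stable with gain $c$ if and only if $c\,\underline\sigma(H)>r_{\rm quad}$.
2. Let $\Omega$ be the closure of its interior. Then every model is locally exponentially stable when $c\,\underline\sigma(H)>r_{\rm loc}$, and
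$$r_{\rm loc}\le r_{\rm glob}\le r_{\rm quad}<\infty .$$

*Proof.* Suppose $\mu=\mu(f)<c\,\underline\sigma(H)$. Take $D$ from Section II-B and $P=D\otimes I$. Then
$$\tfrac d{dt}e^TPe\le-2e^T\big(\operatorname{Sym}(D(cH-\mu I))\otimes I\big)e .$$
This gives (2), and also $r_{\rm glob}\le r_{\rm quad}$.

Conversely, assume (2) and let $Hv=\underline\sigma(H)v$ with $v$ real and $\|v\|=1$. Insert $e=\varepsilon v\otimes\xi$ and let $\varepsilon\to0$. With $P_v=(v\otimes I)^TP(v\otimes I)$, we obtain
$$2\xi^TP_v\big(Df(\eta_0)-c\,\underline\sigma(H)I\big)\xi\le-\alpha\|\xi\|^2 . \tag{3}$$
The linear change $\eta\mapsto P_v^{1/2}\eta$ therefore gives a model with $\mu<c\,\underline\sigma(H)$.

For part 2, the linearized error has transition matrix $\exp(-cHt)\otimes D(\Theta\phi_t\Theta^{-1})$. It decays exponentially, uniformly on $\Theta(\Omega)$, exactly when $c\,\underline\sigma(H)>r_{\rm loc}$. This proves the local statement and the first inequality. Cutting off $p$ outside $\Omega$ shows that $r_{\rm quad}$ is finite. ∎

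**Example 1.** The Van der Pol leader of [3] is $\dot w_1=w_2$, $\dot w_2=-w_1+(1-w_1^2)w_2$. Its canonical form has
$$Df(\eta)=\begin{bmatrix}0&-1\\1&1-\eta_2^2\end{bmatrix},\qquad \mu(f)=1 .$$
Letting $\eta_2\to\infty$ in (3) forces $P_v$ to be diagonal. Taking $\eta_2=0$ and $\xi=(0,1)^T$ then forces $c\,\underline\sigma(H)>1$. So this model is quadratically stable exactly when $c\,\underline\sigma(H)>1$. The eigenvalues at the origin, however, have real part only $1/2$.

### B. Main results

**Assumption 1.** There are a smooth proper function $E:\mathbb R^n\to[0,\infty)$ and a set $\mathcal R$ such that $L_pE<0$ outside $\mathcal R$. The set $\mathcal R$ is a finite union of equilibria and, if $n=2$, of hyperbolic closed orbits. Moreover, $\Omega=\{E\le\bar E\}$ with $\bar E>\max_{\mathcal R}E$.

The equilibria need not be hyperbolic. By the existence of energy functions [20], the assumption covers uniformly ultimately bounded planar Morse–Smale systems, with $\Omega$ as large as desired.

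**Theorem 1.** Under Assumption 1,
$$r_{\rm loc}=r_{\rm glob}=r_{\rm quad}=\lambda_0 ,$$
where $\lambda_0$ is the largest of $0$, the real parts of the eigenvalues at the equilibria, and the Floquet exponents of the closed orbits.

**Theorem 2.** Let $n=3$, and let $\Gamma\subset\Omega$ be a closed orbit of least period $T$.

1. If $\Gamma$ is not an iterated torus knot, then $r_{\rm quad}\ge(\log2)/T$.
2. If $\Gamma$ is an iterated torus knot and $\Omega=\Gamma$, then $r_{\rm quad}=0$.

Equivalently, fix a knot type and take the infimum of $\mu(f)T$ over all vector fields on $\mathbb R^3$ with a closed orbit of that type and period $T$. This infimum is zero for iterated torus knots, and at least $\log2$ for all other knots.

**Theorem 3.** Let $n=3$, and let $\Omega$ contain a neighborhood of a solid torus $V$ whose core is a nontrivial knot with bridge number $b$. Suppose that $p=0$ near $\partial V$, and that a closed orbit $\Gamma\subset V$ of period $T$ has nonzero winding number. Put
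$$r_0=\frac1T\log\max\Big\{2,\ \frac{b^{1/3}}{30}\Big\}.$$
Then for every model there are a network with $a_{ij},b_i\in\{0,1\}$ and a gain with $c\,\underline\sigma(H)>r_0$ such that the leader and the observer have a joint equilibrium with $e\neq0$. In particular, $r_{\rm glob}\ge r_0$.

## IV. Proof of Theorem 1

We slow the leader down away from $\mathcal R$ and show that a change of coordinates realizes the slowdown. Slowing down by conjugacy also appears in [11]. Here the derivative of the resulting field must be controlled as well.

### A. Preparation

**Lemma 2.** Let Assumption 1 hold with $p$ complete. Let $S=\{a\le E\le b\}$, where $[a,b]$ contains exactly one value of $E|_{\mathcal R}$. If $g$ is smooth and vanishes near $\mathcal R$, then there is a smooth $u$ with $L_pu=g$ on $S$.

*Proof.* Let $O^+$ be the open set of points whose forward orbit enters $\{E<a\}$. Let $O^-$ be the open set of points whose backward orbit enters $\{E>b\}$.

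If a full orbit stays in $S$, both of its limit sets lie in $\mathcal R\cap S$. Then $E$ is constant along it, so it lies in $\mathcal R$. Hence $S\setminus\mathcal R\subset O^+\cup O^-$.

By a partition of unity, $g=g_++g_-$ on $S$, with $g_\pm$ compactly supported in $O^\pm$. Put
$$u(x)=\int_0^t\big[g_+(\phi_{-s}x)-g_-(\phi_sx)\big]\,ds .$$
On $S$ we have $L_pu=g-g_+\circ\phi_{-t}-g_-\circ\phi_t$. The last two terms vanish on $S$ for large $t$, by compactness of the supports. ∎

Call a field $\dot s=a(s)$, $\dot\theta=\omega(s)$ on $[-R,R]\times\mathbb R/2\pi\mathbb Z$ *annular of type* $(\lambda,\omega_0)$ if $a$ is odd and vanishes only at $0$, and if $a=\lambda s$ and $\omega=\omega_0$ near $0$. It has *end speed* $\delta$ if $|a|=\delta$ and $\omega=0$ near $s=\pm R$.

**Lemma 3.** Two annular fields of the same type are conjugate by a diffeomorphism $(s,\theta)\mapsto(S(s),\theta+h(s))$ with $S'>0$. If they have the same end speed, then $S'=1$ and $h'=0$ near the ends.

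*Proof.* Mark the second field with tildes. Solve $S'a=\tilde a(S)$ on $(0,R]$ with $S(R)=\tilde R$. The solution maps $(0,R]$ onto $(0,\tilde R]$ and is linear near $0$, so its odd extension is smooth. Then solve $h'a=\tilde\omega(S)-\omega$, whose right side vanishes near $0$. The last assertion follows from these two equations. ∎

### B. Main body of the proof

Since $\mathcal R\subset\Omega$, we have $\lambda_0\le r_{\rm loc}$. By Lemma 1, it suffices to find, for each $\varepsilon>0$, a model with $\mu(f)\le\lambda_0+2\varepsilon$.

Let $E_1>\dots>E_k$ be the values of $E$ on $\mathcal R$. For $j<k$, choose a level set $\Sigma_j$ between $E_{j+1}$ and $E_j$. It is a compact hypersurface transverse to $p$. Choose a collar
$$C_j=\{\phi_\tau(y):y\in\Sigma_j,\ |\tau|\le\tau_0\}$$
on which $E_{j+1}<E<E_j$, and use $(y,\tau)$ as coordinates on it.

*Step 1: preliminary coordinates.* Near a hyperbolic planar cycle, the smooth Floquet normal form is $\dot s=\lambda s$, $\dot\theta=\omega_0$; see [21], noting that a single multiplier has no resonances. By Lemma 3, the cycle has an arbitrarily thin neighborhood on which $p$ is annular with $R=1$ and end speed $1$. Take these annuli inside $\Omega$ and disjoint from one another, from the equilibria, and from the collars. Let $s$ increase outward and $\theta$ counterclockwise.

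By the smooth Schoenflies and isotopy extension theorems, a diffeomorphism of the plane turns all these coordinates into log-polar coordinates $w=w_c+\varrho\exp(s+i\theta)$ of disjoint round annuli.

Next, in any dimension, apply a diffeomorphism supported near the equilibria whose derivatives there achieve
$$\bar\sigma(\operatorname{Sym}Dp)<\lambda_0+\varepsilon .$$
This inequality then holds on small disjoint balls about the equilibria that miss the annuli and the collars.

Finally, multiply $p$ by a positive function that equals $1$ near $\Omega$ and decays fast enough to make the field and its derivative bounded. We keep the name $p$. It is complete and still satisfies Assumption 1.

*Step 2: the slowdown.* Let $0<\delta<\min\{1,\varepsilon\}$. Choose a smooth $\rho_0:\mathbb R^n\to[\delta,1]$ that equals $1$ near $\mathcal R$ and $\delta$ outside the balls and annuli. On each annulus, let it be an even function of $s$ that equals $\delta$ near the ends. On each ball, use a logarithmic cutoff to ensure $\|\nabla\rho_0\|\,\|p\|\le\varepsilon$. For small $\delta$, outside the annuli,
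$$\bar\sigma(\operatorname{Sym}D(\rho_0p))\le\lambda_0+2\varepsilon . \tag{4}$$

By Lemma 2, solve $L_pu_j=1/\rho_0-1$ on a slab that contains the level $E_j$ and the adjacent collars in its interior. Continue $u_1$ to all larger values of $E$ by integrating along orbits. On $C_j$, the difference $u_{j+1}-u_j$ is constant along orbits, so it is a smooth function $h_j(y)$.

We remove this mismatch inside the collars. Fix bump functions $\zeta,\beta$ supported in $(-\tau_0,\tau_0)$, independent of $\delta$, with $\int\zeta=1$, $0\le\beta\le1$, and $\beta=1$ on $\operatorname{supp}\zeta$. For small $\delta'>0$, put $\rho=\rho_0$ off the collars, and on $C_j$ put
$$\frac1\rho=\frac1{\delta(1-\beta(\tau))+\delta'\beta(\tau)}+\zeta(\tau)h_j(y).$$
On $\operatorname{supp}\zeta$ this reads $\rho=\delta'/(1+\delta'\zeta h_j)$. Hence $\rho\to\delta(1-\beta)$ in $C^1(C_j)$ as $\delta'\to0$. Choosing first $\delta$ and then $\delta'$ small, we obtain $0<\rho\le1$, and (4) holds for $\rho p$.

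The integral of $1/\rho-1/\delta$ along an orbit across $C_j$ equals $h_j(y)$ plus a constant. After adding constants to the $u_j$, they therefore join across the collars into a smooth function $u$ on $\mathbb R^n$ with
$$1+L_pu=1/\rho .$$

Define $\Psi(x)=\phi_{u(x)}(x)$. Then $D\Psi=D\phi_u\,(I+p\,\nabla u^T)$ is invertible, because $1+L_pu>0$. On each orbit, $\Psi$ acts by $t\mapsto t+u(\phi_tx)$. This map has derivative at least one, and it is a translation on orbits in $\mathcal R$. So $\Psi$ is a bijection of every orbit, and hence a diffeomorphism. Also $D\Psi\,(\rho p)=p\circ\Psi$. Thus $\Psi^{-1}$ transforms $p$ into $\rho p$.

*Step 3: the annuli.* On each annulus, $\rho p$ is annular of its original type $(\lambda,\omega_0)$, with end speed $\delta$. For large $\tilde R$ there is an annular field with the same type and end speed such that
$$|\tilde a|\le\delta,\qquad \tilde a'\le\max\{\lambda,0\},\qquad|\tilde\omega'|\le\varepsilon .$$
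Realize it on a round annulus in log-polar coordinates. In the orthonormal polar frame, its symmetrized Jacobian is
$$\begin{bmatrix}\tilde a+\tilde a'&\tilde\omega'/2\\ \tilde\omega'/2&\tilde a\end{bmatrix}\le(\lambda_0+2\varepsilon)I .$$

The conjugacy of Lemma 3 is a Euclidean similarity near each boundary circle. Extend it by these similarities to a diffeomorphism of the plane. Similarities preserve (4) and the log-polar form of the other annuli. Treating the annuli one at a time gives the required model. ∎

## V. Proof of Theorem 2

### A. Preparation

In this subsection, $V$ is a solid torus with nontrivial core $K_0$, and $\Gamma\subset\operatorname{int}V$ is a closed orbit with nonzero winding number. Put
$$G=\pi_1(\mathbb R^3\setminus\operatorname{int}V),\qquad Q=\pi_1(V\setminus\Gamma),\qquad \Pi=\pi_1(\partial V).$$
The map $\Pi\to G$ is injective because $K_0$ is nontrivial. The map $\Pi\to Q$ is injective because a class in $\Pi$ is determined by its winding number and its linking number with $\Gamma$. Hence $\pi_1(\mathbb R^3\setminus\Gamma)=Q*_\Pi G$, and $Q$ embeds in this group. We use the action of an amalgamated product on its tree [22].

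**Lemma 4.** If $K_0$ is not a cable and $a\in G\setminus\Pi$, then $\Pi\cap a\Pi a^{-1}$ lies in the subgroup $M$ generated by the meridian.

*Proof.* By (K2), we may assume that $K_0$ is the sum of two nontrivial knots. Then $G=G_1*_MG_2$, and $\Pi$ is generated by $M$ and $l=l_1l_2$. Here the longitudes $l_i\in G_i$ commute with $M$, and none of their nonzero powers lies in $M$.

On the tree of this amalgam, $l$ translates along an axis $A$, which $M$ fixes pointwise. The vertices of type $G_1$ on $A$ are the $l^jG_1$. The two edges of $A$ at $G_1$ are $M$ and $l_1M$. Every element of $\Pi\setminus M$ is a translation with axis $A$.

Suppose that $g\in\Pi\setminus M$ and $a^{-1}ga\in\Pi$. Then $aA=A$. After multiplying $a$ by a power of $l$, we may assume that it fixes the vertex $G_1$. If it also fixes the edge $M$, then $a\in M$, which is excluded. Otherwise it exchanges $M$ and $l_1M$. Then $a\in l_1M$ and $al_1\in M$, so $l_1^2\in M$, a contradiction. ∎

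In the universal cover of $\mathbb R^3\setminus\Gamma$, call the components over $V\setminus\Gamma$ *sheets*. They are simply connected, since $Q$ embeds. Thus $\vartheta$ has real-valued lifts on each sheet, and these differ by integers.

Suppose that $K_0$ is not a cable, and let a deck transformation preserve two distinct sheets $U,U'$. It fixes the path between them in the tree of $Q*_\Pi G$. The first two edges of this path meet at a vertex of type $G$. By Lemma 4, the transformation is a power of a meridian of $V$ in the stabilizer of $U$. It therefore preserves the lifts of $\vartheta$ on $U$. Consequently, we can choose lifts
$$\vartheta_{U,U'}:U\to\mathbb R\quad(U\ne U'),\qquad \vartheta_{gU,gU'}\circ g=\vartheta_{U,U'} \tag{5}$$
for all deck transformations $g$: choose one lift for each orbit of ordered pairs, and transport it.

Let $\alpha:[0,1]\to\mathbb R^3$ be a continuous path with both endpoints on $\Gamma$. An *excursion* is a component of $\{s:\alpha(s)\notin\Gamma\}$. Near each of its ends, a lifted excursion stays in a single sheet. Call the excursion *essential* if these two sheets differ.

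An essential excursion must leave $V$. Only finitely many excursions meet the compact set $\alpha^{-1}(\mathbb R^3\setminus\operatorname{int}V)$. So the number $\nu(\alpha)$ of essential excursions is finite.

**Lemma 5.** The sets $\{\nu=0\}$ and $\{\nu=1\}$ are open in the uniform topology. Moreover:

1. On $\{\nu=0\}$, the function $\vartheta(\alpha(1))-\vartheta(\alpha(0))$ has a continuous real lift.
2. If $K_0$ is not a cable, then on $\{\nu=1\}$ the function $\vartheta(\alpha(0))$ has a continuous real lift.

*Proof.* A *subdivision* of $\alpha$ is a finite, possibly empty, family of disjoint closed intervals with two properties. The path avoids $\Gamma$ on each interval. It stays in $\operatorname{int}V$ on the closures of the complementary intervals, which we call *gaps*.

An interval is essential if its lift joins different sheets. The *type* of the subdivision is the number of its essential intervals. Taking one sufficiently long interval in each excursion that leaves $\operatorname{int}V$ gives a subdivision of type $\nu(\alpha)$.

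Each gap carries a real increment of $\vartheta$. So does each inessential interval, by evaluating one lift of $\vartheta$ at the two ends of the lifted path. For type $0$, let $W$ be the sum of all increments. For type $1$, when $K_0$ is not a cable, lift the essential interval to a path from $\tilde x\in U$ to $U'$ and put
$$W=\vartheta_{U,U'}(\tilde x)-(\text{sum of the increments before that interval}).$$
By (5), this is independent of the chosen lift. Modulo $1$, these numbers are the functions in parts 1 and 2.

We claim that a subdivision of type $j\le1$ has $j=\nu(\alpha)$, and that $W$, when defined, depends only on $\alpha$.

If the path avoids $\Gamma$ on a gap between two intervals, merge the three. The lifted gap stays in one sheet, and at most one of the two intervals changes sheets. So the type, the pair $(U,U')$, and $W$ are unchanged.

After all such mergers, distinct intervals lie in distinct excursions, and the rest of the path lies in $\operatorname{int}V$. An interval is then essential exactly when its excursion is, and an excursion without an interval is inessential. Thus $j=\nu(\alpha)$.

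Next, $W$ is unchanged if an interval is enlarged within its excursion, or if an interval is inserted in an excursion that has none. Any two merged subdivisions can be made equal by these operations. This proves the claim.

Finally, a subdivision of $\alpha$ is also a subdivision of every nearby path, with the same essential intervals. The value of $W$ computed from it varies continuously. ∎

Now fix a model. Put $X=\Theta(\Gamma)$, and let $\psi_t$ be the flow of $f$ on $X$. For $x,y\in X$, let $\nu(x,y)$ be the value of $\nu$ on the path
$$s\mapsto\Theta^{-1}((1-s)x+sy). \tag{6}$$
The first part of the next lemma is a relative form of the existence of essential trisecants [15], [16].

**Lemma 6.**

1. Some pair $x,y\in X$ has $\nu(x,y)\ge2$.
2. If $K_0$ is not a cable and $\nu(x,y)=1$, then $\nu(\psi_tx,\psi_ty)\ge2$ for some $t\in[0,T]$.

*Proof.* Suppose that $\nu(x,\psi_tx)\le1$ for all $t\in[0,T]$. It vanishes at $t=0$, so it vanishes throughout, by openness and connectedness. By Lemma 5, $\vartheta$ then has a continuous real lift around $\Gamma$. This contradicts the nonzero winding number.

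Likewise, if $\nu(\psi_tx,\psi_ty)\le1$ throughout in part 2, then it is identically $1$. The corresponding paths form a closed loop in $\{\nu=1\}$, and their initial point goes once around $\Gamma$. Part 2 of Lemma 5 gives the same contradiction. ∎

### B. Main body of the proof

*Part 1.* Suppose that $\Gamma$ is not an iterated torus knot. If it is a cable, its core is not an iterated torus knot either, and has smaller bridge number by (K1). Repeating this finitely often, we reach a nontrivial knot $K_0$ that is not a cable. Performing the cablings in nested tubes places $\Gamma$ inside a solid torus $V$ with core $K_0$, with nonzero winding number. If $\Gamma$ is not a cable, $V$ is simply its tubular neighborhood.

Fix any model, and set
$$d=\inf\{\|x-y\|:\ x,y\in X,\ \nu(x,y)\ge1\}.$$
The set is nonempty by Lemma 6. Also $d>0$, since short chords stay in $\Theta(V)$. Every essential excursion of a chord is itself a chord with $\nu=1$. Therefore
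$$\|x-y\|\ge\nu(x,y)\,d .$$

For $0<\varepsilon<1$, choose a pair with $\nu\ge1$ and $\|x-y\|<(1+\varepsilon)d$. Then $\nu(x,y)=1$. By Lemma 6, there is $t\in[0,T]$ with
$$2d\le\|\psi_tx-\psi_ty\|\le\exp(\mu(f)t)\,(1+\varepsilon)d .$$
Hence $\mu(f)T\ge\log\big(2/(1+\varepsilon)\big)$. Let $\varepsilon\to0$.

*Part 2.* We prove the following statement by induction on the number of cablings. For every $\varepsilon>0$, there is a field $f$ on $\mathbb R^3$ with $\sup\|\operatorname{Sym}Df\|<\varepsilon$ and a closed orbit of period one of the given knot type. A rigid rotation settles the unknot.

Let $f$ be such a field, with orbit $\gamma(t)$ and unit tangent $\tau(t)$. Choose a periodic orthonormal normal frame $n_1,n_2$. Use the tubular coordinates $\gamma(t)+u_1n_1(t)+u_2n_2(t)$, and write $u=u_1+iu_2$. Let $g$ be the field
$$\dot t=1,\qquad \dot u=2\pi i\,(l/k)\,u .$$
For suitable coprime $k,l$, its orbits with $u\ne0$ are the required cable, and they have period $k$.

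On $\gamma$ we have $g=f$. The linearized flow of $g$ along $\gamma$ maps normal planes isometrically to normal planes, and it transports $\dot\gamma$. Hence, on $\gamma$,
$$\operatorname{Sym}Dg=\Big(\frac d{dt}\log\|\dot\gamma\|\Big)\tau\tau^T=(\tau^TDf\,\tau)\,\tau\tau^T .$$
So $\sup\|\operatorname{Sym}Dg\|<\varepsilon$ on a thin tube. Let $\beta$ be a logarithmic cutoff supported in this tube, and put $\tilde f=f+\beta(g-f)$. Then
$$D\tilde f=(1-\beta)Df+\beta Dg+(g-f)\nabla\beta^T .$$
The last term can be made uniformly small, because $g-f$ vanishes on $\gamma$. Thus $\sup\|\operatorname{Sym}D\tilde f\|<\varepsilon$. The field $k\tilde f$ has the cable as an orbit of period one, with the bound $k\varepsilon$. Since $\varepsilon$ is arbitrary, the induction is complete.

Finally, take a diffeomorphism that carries $\Gamma$ onto the constructed orbit. Replace $f$ by $\pm f/T$ to match the direction and the period, and slide along the orbit to match the time parametrizations. This gives a model on $\Omega=\Gamma$ with $\mu(f)<\varepsilon/T$. ∎

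**Remark 1.** Part 1 uses only that lengths add along a segment. It therefore holds for the one-sided Lipschitz constant in any norm, so the non-Euclidean norms of [8] do not avoid the bound.

## VI. Proof of Theorem 3

We work in the coordinates of the given model, and write $V,\Gamma$ for their images under $\Theta$. Every point near $\partial V$ is an admissible equilibrium of the leader.

### A. Preparation

A directed chain of followers at rest carries out Euler's scheme for the leader. Closing the chain produces a spurious equilibrium.

**Lemma 7.** Suppose that
$$m=(1-\kappa)z+\kappa y,\qquad m\in\Gamma,\quad z\in\partial V,\quad y\in\operatorname{conv}\Gamma,\quad 0<\kappa<1 . \tag{7}$$
Let $r>0$ satisfy $\kappa\exp(rT)<1$. Then some unweighted network and some gain with $c\,\underline\sigma(H)\ge r$ have a joint equilibrium with $e\ne0$.

*Proof.* Let $\gamma$ be the solution with $\gamma(0)=m$. Write $y$ as a convex combination of finitely many points $\gamma(t_j)$, $j\ge1$, with $t_j\in(0,T]$. Approximate the weights in (7) by rational numbers. This gives positive integers $q_0,q_1,\dots$, with sum $q$, and a point $z'$ in the interior of the set of admissible equilibria, such that
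$$qm=q_0z'+\sum_{j\ge1}q_j\gamma(t_j),\qquad \exp(rT)\sum_{j\ge1}q_j<q . \tag{8}$$

Let $M$ be a large integer. Put $h=T/M$, $c=1/h$, and $i_j=\lceil t_j/h\rceil\ge2$. Define
$$x_M=m,\qquad x_{i-1}=x_i-hf(x_i)\quad(i=M,\dots,2).$$
By convergence of Euler's scheme, $\max_i\|x_i-\gamma(ih)\|\to0$ as $M\to\infty$. Hence
$$z_h=\frac1{q_0}\Big(qx_1-\sum_{j\ge1}q_jx_{i_j}-hf(x_1)\Big)$$
tends to $z'$, and is an admissible equilibrium for large $M$. Place the leader at $z_h$, and use the following followers.

- There are chain nodes $1,\dots,M$, at $x_1,\dots,x_M$. Node $i\ge2$ listens only to node $i-1$.
- For each $j\ge1$ there are $q_j$ copies of node $i_j$. They sit at $x_{i_j}$ and listen only to node $i_j-1$.
- There are $q_0$ relays. They sit at $z_h$ and listen only to the leader.
- Node $1$ listens to all copies and all relays.

Every follower is reachable from the leader. Every right side of (1) vanishes, and $x_M\ne z_h$.

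To bound $\underline\sigma(H)$, let $v$ equal $(1-rh)^{1-i}$ at node $i$ and its copies, and $\varepsilon>0$ at the relays. For $rh<1$, the inequality $Hv\ge rh\,v$ holds at every node other than node $1$. At node $1$,
$$(Hv)_1\ge q-(1-rh)^{-M}\sum_{j\ge1}q_j-q_0\varepsilon .$$
By (8), this exceeds $rh$ for small $\varepsilon$ and large $M$. Thus $\underline\sigma(H)\ge rh$. ∎

### B. Main body of the proof

By Lemma 7, it suffices to obtain (7) with $\kappa<\exp(-r_0T)$.

By part 1 of Lemma 6, some chord $[x,y]$ of $\Gamma$ contains a point $m\in\Gamma$ with an essential excursion on each side. Label the ends so that $\|m-x\|\le\|y-m\|$. Essential excursions leave $V$, so there is $z\in\partial V$ strictly between $x$ and $m$. Then (7) holds with
$$\kappa=\frac{\|m-z\|}{\|y-z\|}<\frac12 .$$

It remains to treat the case $s:=30\,b^{-1/3}<1/2$, in which we need $\kappa<s$. The curve $\Gamma$ is knotted by (K1), so it is not planar. Relation (7) is affinely invariant. By John's ellipsoid theorem, we may therefore assume that $\mathbb B\subset\operatorname{conv}\Gamma\subset3\mathbb B$, where $\mathbb B$ is the closed unit ball. Consider the connected set
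$$Z=\{(1+t)m-ty:\ m\in\Gamma,\ y\in\operatorname{conv}\Gamma,\ 0\le t\le s\}.$$
If $Z$ meets $\partial V$, then (7) holds with $\kappa=t/(1+t)<s$, and we are done.

Suppose instead that $Z\subset\operatorname{int}V$. The curve $\Gamma'=(1+s)\Gamma$ is then homotopic to $\Gamma$ in $V$, and $\Gamma'+s\mathbb B\subset\operatorname{int}V$. Take a maximal $(s/3)$-separated subset $S$ of $\Gamma'\subset\frac92\mathbb B$. Comparing volumes gives
$$|S|\le(1+27/s)^3<(30/s)^3=b .$$

Divide $\Gamma'$ into arcs of diameter less than $s/3$, and move each division point to a point of $S$ within distance $s/3$. Each arc and its replacement segment lie in a common ball contained in $\operatorname{int}V$. The resulting closed polygon is therefore homotopic to $\Gamma'$ in $V$.

Split this polygon at repeated vertices. One of the resulting polygons has distinct vertices and nonzero winding number. A small perturbation makes it embedded. It has fewer than $b$ edges, so its bridge number is less than $b$. This contradicts (K1). ∎

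## VII. Examples

### A. The Van der Pol leader

The system of Example 1 has a source with eigenvalues $(1\pm i\sqrt3)/2$, and a hyperbolic limit cycle that attracts every other point. Assumption 1 holds, so all three thresholds equal $1/2$.

Thus for each $r>1/2$ there is a model that is globally exponentially stable on every network with $c\,\underline\sigma(H)>r$. Below $1/2$, no model is even locally exponentially stable when the leader is at the origin.

### B. A knotted leader with zero exponents

Let $V\cong D^2\times\mathbb R/\mathbb Z$ have a nontrivial core, and let $\Omega$ be a large ball. Define $p_0$ on $V$ by
$$\dot u=0,\qquad\dot\vartheta=\chi(u),$$
where $\chi(0)=1$ and $\chi=0$ near $\partial D^2$. Put $p_0=0$ outside $V$. Every solution is constant or periodic, and $\|D\phi_t\|$ grows at most linearly. Theorem 3 gives
$$r_{\rm loc}=0,\qquad r_{\rm glob}\ge\log\max\{2,\ b^{1/3}/30\}.$$

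The knot is the cause of the gap. Place the same flow in a solid torus of revolution, as the field $2\pi\chi(\varrho,z)\,\partial_\theta$ in cylindrical coordinates. Its symmetrized Jacobian has norm $\pi\varrho\|\nabla\chi\|$. This is $\pi$ times the length of the gradient of $\chi$ in the hyperbolic half-plane $\varrho>0$. A compactly supported diffeomorphism of the half-plane that strongly dilates $\operatorname{supp}\chi$ in geodesic polar coordinates makes it arbitrarily small. So all three thresholds vanish for this embedding.

### C. An open set of leaders

Suppose that the core of $V$ is not an iterated torus knot. Let $g$ be a field equal to $-u\,\partial_u$ on $V$ and pointing strictly inward on $\partial\Omega$. Put $p=p_0+\delta g$, with $\delta>0$. The core is now an attracting hyperbolic cycle of period one.

Outside $V$ we have $p=\delta g$. An orbit that enters $V$ stays there and follows
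$$(u,\vartheta)\mapsto\Big(\exp(-\delta t)u,\ \vartheta+\int_0^t\chi(\exp(-\delta s)u)\,ds\Big),$$
whose derivative is bounded uniformly in $t\ge0$. Hence $r_{\rm loc}\le\delta\max_\Omega\|Dg\|$.

The cycle persists under $C^1$-small perturbations. The limit defining $r_{\rm loc}$ is an infimum over $t$, by subadditivity, so it is upper semicontinuous. By Theorem 2, for each $\varepsilon>0$ there is therefore a nonempty $C^1$-open set of leaders with
$$r_{\rm loc}<\varepsilon,\qquad r_{\rm quad}>1/2 .$$

### D. Higher dimensions

Let $n\ge4$. Take $V\subset\{w_3>0\}$ with a core $\Gamma$ that is nontrivial and not a cable. Define $\varpi:\mathbb R^2\times\mathbb R^{n-2}\to\mathbb R^3$ by $\varpi(x,y)=(x,\|y\|)$. Let the leader be $(p_0,0)$ on $\varpi^{-1}(V)\cong V\times S^{n-3}$, and zero elsewhere. On a large ball, $r_{\rm loc}=0$.

Put $X=\Theta(\varpi^{-1}\Gamma)$, and compose the paths (6) with $\varpi$. The set $X$ is compact and consists of orbits of period one. The excursions of these paths are again chords of $X$. Lemma 6 and the shortest-chord argument of Section V-B therefore apply unchanged, and give $r_{\rm quad}\ge\log2$.

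## VIII. Conclusion

Under Assumption 1, a change of coordinates brings the gain for global convergence arbitrarily close to the gain for local convergence. In dimension three this can fail for topological reasons. Every closed orbit other than an iterated torus knot forces a threshold of at least $(\log2)/T$ for quadratic stability. An orbit winding inside a knotted shell of equilibria forces such a threshold for convergence on all networks.

The results concern observers of the leader's order with the identity gain matrix. The coordinates of Theorem 1 may be badly conditioned near the threshold, and the network in Theorem 3 depends on the model. We do not claim that $\log2$ is optimal. We also leave open whether a knotted cycle without surrounding equilibria can force $r_{\rm glob}>r_{\rm loc}$.
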